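\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\evar}{\textsf{e}-variable}
\newcommand{\epower}{\textsf{e}-power}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries The Gap Between the Sequential and the Fixed-Horizon\\
Type-II Error for I.I.D.\ Bets}
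\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A test supermartingale has two type-II errors at horizon $t$: the probability
$\gamma_t$ that the wealth is at most $\frac1\alpha$ at time $t$, and the
probability $\bar\gamma_t$ that it has been so at all times up to $t$.
Forr\'e's ladder of lower-tail hypotheses bounds $\gamma_t$ and reaches
$\bar\gamma_t$ through $\bar\gamma_t\le\gamma_t$. We determine what this step
loses for i.i.d.\ bets of finite positive \epower{} $c$, with no further tail
hypothesis.

The loss is the factor $\min\{1,(\log\frac1\alpha+h)/(ct)\}$. We prove matching
upper and lower bounds at every horizon and level, with absolute constants, up to
a shift $h$ of the log-threshold. The shift is of the order of the evidence
gathered before the law of large numbers takes hold. If the bet can lose money,
the shift can be traded for constants depending on its law, and then
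$\bar\gamma_t\asymp\min\{1,(1+\log\frac1\alpha)/t\}\,\gamma_t$ uniformly in $t$
and $\alpha$.

For one-sided mixtures of exponential bets we obtain two bounds on
$\bar\gamma_t/\gamma_t$. For the half-normal mixture they are of order $1/t$ and
$\sqrt{\log t/t}$, and both orders occur. Examples show that for i.i.d.\ bets
$t\bar\gamma_t/\gamma_t$ need not converge, and that without a first moment the
gain can be arbitrarily small along a sequence of horizons.
\end{abstract}

\tableofcontents

\section{Introduction}

A bettor who multiplies \evar{}s $E_1,E_2,\dots$ holds the wealth
$W_t=\prod_{n\le t}E_n$, and may reject the null at level $\alpha$ at the first
time $\tau_\alpha$ at which $W_t>\frac1\alpha$. Under an alternative $\Prob$,
failure by horizon $t$ can be measured in two ways:
\[
 \gamma_t(\alpha):=\Prob\big(W_t\le\tfrac1\alpha\big),
 \qquad
 \bar\gamma_t(\alpha):=\Prob(\tau_\alpha>t).
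\]
The first, the \emph{fixed-horizon} error, concerns a single sum and is the easier
to estimate. The second, the \emph{sequential} error, belongs to the test that is
actually run.

Forr\'e \cite{For} bounds $\gamma_t$ under a ladder of hypotheses on the lower tail
of $\log E_n$, and carries each bound over to $\bar\gamma_t$ by the ordering
$\bar\gamma_t\le\gamma_t$ \cite[Lem.~2.5]{For}. He points out that this comes with
no reverse inequality. At the top rung, that of i.i.d.\ bets, he sketches why the
two errors should share an exponent when the optimal tilt is interior
\cite[\S4.6]{For}. We ask how much a sequential bound can improve on the
fixed-horizon bound from which it was taken.

\subsection*{The loss is governed by the \epower{}}

Let the bets be i.i.d.\ with \epower{} $c=\E[\log E_1]\in(0,\infty)$, and put
$\ell=\log\frac1\alpha$. Choose $m$ with $\E|\log W_m-mc|\le mc/8$, and put
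$h=20mc$ and $\pi_t=\min\{1,(\ell+h)/(ct)\}$. Theorem~\ref{thm:main} states that,
for all $t$ and $\alpha$,
\begin{equation}\label{eq:intro}
 \bar\gamma_t(\alpha e^{-h})\ \ge\ \tfrac15\,\pi_t\,\gamma_t(\alpha),
 \qquad
 \bar\gamma_t(\alpha)\ \le\ C\,\pi_t\,\gamma_t(\alpha e^{-h}),
\end{equation}
where $C$ is an absolute constant. The \epower{} alone bounds neither error
\cite[Thm.~3.7]{For2}, but in this sense it determines their ratio. The lower tail
may be bounded, exponential, polynomial or irregular: it affects the comparison
only through $m$.

The second inequality improves the ladder's sequential bounds for i.i.d.\ bets by a
factor of order $(1+\ell)/t$. The first shows that sequential monitoring gives no
more than that.

\subsection*{Beyond a single bet}

Because $C$ is absolute, \eqref{eq:intro} can be applied to a bet that changes with
the horizon. Section~\ref{sec:mixtures} uses this for mixtures, whose log-wealth is
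not a random walk. There the ratio does depend on the tail. For the half-normal
mixture it is of order $\sqrt{\log t/t}$ under a Gaussian alternative and of order
$1/t$ under one with a Pareto lower tail.

\subsection*{Relation to earlier work, and scope}

For i.i.d.\ bets, $\bar\gamma_t$ is the tail of a first-passage time of a random
walk with drift. Its asymptotic proportionality to $\Prob(\log W_t\le0)/t$ is known
for several classes of laws \cite{EH82,Don89,BD96}. The closest result is that of
Denisov and Shneer \cite[Thm.~1.2]{DS13}. They obtain the exact asymptotics at a
fixed level, assuming that this sequence is convolution-equivalent and that
$\Prob(\log W_t\le y)/\Prob(\log W_t\le0)$ has an exponential limit. Recent local
theorems for L\'evy processes assume a local form of regular variation
\cite{WX26}. These results identify the limiting constant, which ours do not. In
exchange, \eqref{eq:intro} needs no regularity and is uniform in the horizon, the
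level and the law. Proposition~\ref{prp:nolimit} shows that in this generality a
limiting constant need not exist.

Several tools are classical. The lower bound refines the cycle lemma
\cite{DM47,Spi56}, which already gives a factor of order $1/t$; the dependence on
the level comes from combining it with Harris's inequality. The upper bound starts
from the Spitzer--Baxter identity, as the works above do. Our main step is to prove
a convolution inequality (Lemma~\ref{lem:conv}) where they assume a convolution
limit. It rests on an anti-concentration bound for numbers in random order
(Lemma~\ref{lem:order}), an analogue of bounds on harmonic renewal measures
\cite{GOT82}. Comparing a curved boundary with its tangent is also a classical
device \cite{Ler86}.

The observations are i.i.d.\ throughout, so we do not cover the arbitrary adapted
bets of \cite{For}. Proofs are deferred to Appendix~\ref{app:proofs}, and quoted
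results are stated in Appendix~\ref{app:quoted}.

\section{Setup and notation}

All probabilities are taken under the alternative. We write $x^\pm=\max\{\pm x,0\}$
and $\E[Y;B]=\E[Y\one_B]$. The letter $C$ denotes an absolute constant that may
change from line to line. Put
\[
 L_n:=\log E_n,\qquad S_t:=\sum_{n\le t}L_n,\qquad M_t:=\max_{0\le n\le t}S_n,
\]
and $G_t(x):=\Prob(S_t\le x)$, $\bar G_t(x):=\Prob(M_t\le x)$. Thus
$\gamma_t(\alpha)=G_t(\ell)$ and $\bar\gamma_t(\alpha)=\bar G_t(\ell)$.

\begin{hypothesis}[Finite positive \epower{}]\label{hyp:iid}
The $L_n$ are i.i.d.\ copies of a real random variable $L$ with $\E|L|<\infty$ and
$c:=\E L>0$.
\end{hypothesis}

This is the hypothesis of rung~6 in \cite{For}.

\begin{definition}[Burn-in, shift and gain factor]
A \emph{burn-in} is an integer $m\ge1$ with $\E|S_m-mc|\le mc/8$. Given one, the
\emph{shift} and the \emph{gain factor} are
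\[
 h:=20mc,\qquad \pi_t:=\min\Big\{1,\frac{\ell+h}{ct}\Big\}.
\]
\end{definition}

A burn-in exists by the law of large numbers in $L^1$. If $L$ has variance $v$,
every positive integer $m\ge64v/c^2$ is one.

\begin{remark}[Every law occurs]\label{rem:realise}
Given a law $P_1$ on $\R$, adjoin a point $\partial$. Let
$P_0(dz)=\min\{1,e^{-z}\}P_1(dz)$ on $\R$, with the remaining mass at $\partial$.
Then $P_1\ll P_0$, and $E(z)=e^z$, $E(\partial)=0$ is an \evar{} whose logarithm has
law $P_1$ under the alternative. In examples it is therefore enough to specify the
law of $L$.
\end{remark}

\section{The comparison principle}

We first give an explicit reverse inequality, then the lemma behind the upper bound,
and then the two-sided theorem.

\subsection{A reverse inequality}

\begin{proposition}[Reversing the ordering]\label{prp:reverse}
For i.i.d.\ real increments, with no moment assumption, and for all $t\in\N$ and
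$\alpha\in(0,1)$,
\[
 \bar\gamma_t(\alpha)\ \ge\ \frac{\ell}{\ell+t\,\E\min\{L^+,\ell\}}\;\gamma_t(\alpha).
\]
\end{proposition}

\begin{remark}[The exponents agree]
In particular $\gamma_t/(t+1)\le\bar\gamma_t\le\gamma_t$. So the equality of
exponents expected in \cite[\S4.6]{For} holds without a condition on the tilt. The
classical cycle lemma would suffice for this consequence.
\end{remark}

\subsection{Numbers in random order}

Conditioning on $\{S_t\le\ell\}$ changes the law of the increments, and without a
tail hypothesis we have no description of the result. The increments do remain
exchangeable, and the next lemma needs nothing else.

\begin{lemma}[One dyadic range]\label{lem:order}
Put arbitrary real numbers $x_1,\dots,x_t$ in uniformly random order, and let $s_k$
be the sum of the first $k$. For every $a>0$,
\[
 \sum_{k=1}^t\frac1k\,\Prob\big(a\le|s_k|\le2a\big)\ \le\ 108 .
\]
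\end{lemma}

\subsection{The two-sided bound}

\begin{theorem}[Comparison principle]\label{thm:main}
There is an absolute constant $C$ such that, under Hypothesis~\ref{hyp:iid}, for
every burn-in, every $t\in\N$ and every $\alpha\in(0,1)$:
\begin{enumerate}[label=(\alph*)]
\item \emph{(Lower bound.)}
 $\ \bar\gamma_t(\alpha e^{-h})\ge\frac15\,\pi_t\,\gamma_t(\alpha)$.
\item \emph{(Upper bound.)}
 $\ \bar\gamma_t(\alpha)\le C\,\pi_t\,\gamma_t(\alpha e^{-h})$.
\end{enumerate}
\end{theorem}

\begin{remark}[The shift in (b) is needed]
Let $L=-\epsilon$ with probability $\frac1{20}$ and $L=1$ otherwise. For small
$\epsilon$, $m=1$ is a burn-in. If $\ell=\frac12$ and $t<\frac1{2\epsilon}$, both
errors equal $20^{-t}$, whereas $\pi_t\le22/t$. So (b) fails with an absolute
constant if both sides are taken at the same level.
\end{remark}

\subsection{Both errors at the same level}

If $L\ge0$ almost surely, the two errors coincide. In every other case the shift
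costs a bounded factor.

\begin{lemma}[Cost of a shift]\label{lem:shift}
Assume Hypothesis~\ref{hyp:iid} and $\Prob(L<0)>0$. For each $a>0$ there is
$K<\infty$, depending only on $a$ and the law of $L$, such that
$G_t(x+a)\le KG_t(x)$ for all $t\in\N$ and $x\ge0$.
\end{lemma}

\begin{corollary}[The order of the ratio]\label{cor:same}
Assume Hypothesis~\ref{hyp:iid} and $\Prob(L<0)>0$. There is $K<\infty$, depending
only on the law of $L$, such that for all $t\in\N$ and $\alpha\in(0,1)$,
\[
 \frac1K\min\Big\{1,\frac{1+\ell}t\Big\}
 \ \le\ \frac{\bar\gamma_t(\alpha)}{\gamma_t(\alpha)}\ \le\
 K\min\Big\{1,\frac{1+\ell}t\Big\}.
\]
\end{corollary}

\section{What the ladder gains}

Each rung of \cite{For} supplies a majorant $\psi$ with
$\log\E e^{-s(L-c)}\le\psi(s)$ for $s\ge0$.

\begin{corollary}[The ladder for i.i.d.\ bets]\label{cor:ladder}
Assume Hypothesis~\ref{hyp:iid}, and let $s^*$ attain
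$\psi^\star(c)=\sup_{s\ge0}\{sc-\psi(s)\}$. Then for all $t$ and $\alpha$,
\[
 \bar\gamma_t(\alpha)\ \le\ Ce^{s^*h}\,\pi_t\cdot\alpha^{-s^*}e^{-t\psi^\star(c)} .
\]
\end{corollary}

\begin{remark}[How far the improvement goes]
The last factor is the bound of \cite[Prop.~7.1]{For}. Any sharper estimate of
$\gamma_t$ may be put in its place, including a polynomial one when no exponential
moment exists. Conversely, Theorem~\ref{thm:main}(a) turns a bound
$\bar\gamma_t(\alpha e^{-h})\le\epsilon$ into $\gamma_t(\alpha)\le5\epsilon/\pi_t$.
Up to the constants and the shift, further progress on the sequential error is
therefore the same problem as progress on the fixed-horizon error.
\end{remark}

\begin{remark}[Composite alternatives]
Consider a family of i.i.d.\ alternatives with \epower{}s in $[c_0,c_1]$, $c_0>0$,
and a common burn-in $m$. Taking suprema over the family in
Theorem~\ref{thm:main}(b) gives
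\[
 \sup\bar\gamma_t(\alpha)\ \le\ C\,\frac{\ell/c_0+20m}{t}\,
 \sup\gamma_t(\alpha e^{-20mc_1}).
\]
\end{remark}

\section{Mixtures}\label{sec:mixtures}

Let $X_n$ be i.i.d.\ observations with sums $\Sigma_t$. Suppose that
$e^{\lambda X-\kappa(\lambda)}$ is an \evar{} for each $\lambda>0$, with
$\kappa\ge0$. The method of mixtures \cite{Rob70,How21} uses the wealth
\[
 W_t=\int_0^\infty e^{\lambda\Sigma_t-t\kappa(\lambda)}\,\Pi(d\lambda).
\]
This is convex in $(t,\Sigma_t)$, increasing in $\Sigma_t$ and nonincreasing in $t$.
So the test rejects when $\Sigma_t$ exceeds a concave nondecreasing boundary $g(t)$.
In this section
\[
 \gamma_t=\Prob\big(\Sigma_t\le g(t)\big),\qquad
 \bar\gamma_t=\Prob\big(\Sigma_n\le g(n)\text{ for all }n\le t\big).
\]

\begin{theorem}[Concave boundaries]\label{thm:concave}
Let $\E|X|<\infty$, $\mu:=\E X>0$ and $\Prob(X<0)>0$. There is $K<\infty$, depending
only on the law of $X$, such that for every concave nondecreasing
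$g:[0,\infty)\to(0,\infty)$ and every $t\in\N$ with $g(t)\le\mu t/2$,
\[
 \frac{1+g(0)}{Kt}\ \le\ \frac{\bar\gamma_t}{\gamma_t}\ \le\
 K\,\frac{1+g(t)-tg'(t)}{t},
\]
where $g'$ is the right derivative.
\end{theorem}

The \emph{half-normal mixture} has $\kappa(\lambda)=\lambda^2/2$, and $\Pi$ is the law
of the modulus of a standard normal variable. With $\Phi$ the normal distribution
function, its wealth is
\[
 W_t=\frac2{\sqrt{1+t}}\exp\Big(\frac{\Sigma_t^2}{2(1+t)}\Big)\,
 \Phi\Big(\frac{\Sigma_t}{\sqrt{1+t}}\Big).
\]
For fixed $\alpha\in(0,1)$ this gives $g(0)>0$ and $g(t)\sim\sqrt{t\log t}$.

\begin{proposition}[Both ends occur]\label{prp:ends}
For the half-normal mixture at a fixed level, as $t\to\infty$:
\begin{enumerate}[label=(\alph*)]
\item if $X\sim N(\mu,1)$ with $\mu>0$, then
 $\bar\gamma_t/\gamma_t\asymp\sqrt{\log t/t}$;
\item if $X=2-\xi$ with $\Prob(\xi>z)=z^{-3}$ for $z\ge1$, then
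 $\bar\gamma_t/\gamma_t\asymp1/t$.
\end{enumerate}
\end{proposition}

\section{The limits of the comparison}

We return to i.i.d.\ bets. Corollary~\ref{cor:same} cannot be sharpened to a limit,
and its first moment cannot be replaced by consistency of the test.

\begin{proposition}[No limiting constant]\label{prp:nolimit}
There is a law satisfying Hypothesis~\ref{hyp:iid}, with $L\le1$, $\Prob(L<0)>0$ and
all moments finite, such that for every $\alpha\in(0,1)$,
\[
 \limsup_{t\to\infty}\frac{t\,\bar\gamma_t(\alpha)}{\gamma_t(\alpha)}
 \ \ge\ \frac75\,\liminf_{t\to\infty}\frac{t\,\bar\gamma_t(\alpha)}{\gamma_t(\alpha)},
\]
both sides being finite and positive.
\end{proposition}

\begin{proposition}[Consistency is not enough]\label{prp:nomean}
Fix $\alpha\in(0,1)$ and a positive sequence $\omega_t\to\infty$. There is a law of
$L$ with $\E L^+=\E L^-=\infty$ such that $W_t\to\infty$ almost surely and
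$\bar\gamma_t(\alpha)\ge\gamma_t(\alpha)/\omega_t$ for infinitely many $t$.
\end{proposition}

\section{Discussion}

\begin{remark}[Why no tail hypothesis appears]
Suppose a path ends at distance $H$ below the threshold. A block of length about
$H/(8c)$ with a small sum can then be replaced by a fresh block without pushing the
endpoint over the threshold. So even after conditioning, the path moves by order $H$
on that time scale, and Lemma~\ref{lem:order} limits how long it can linger near its
starting level. The argument treats all values of $H$ together. It never has to
decide whether failure comes from many small losses or from one crash.
\end{remark}

\begin{remark}[What is not settled]
The constant $C$ from our proof is far too large for sample-size calculations; only
the lower bounds have usable constants. We do not treat \epower{} $+\infty$. We also
do not treat mixtures whose wealth depends on more than one running sum, or general
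predictable stakes.
\end{remark}

\appendix

\section{Deferred proofs}\label{app:proofs}

An event is \emph{decreasing} if its indicator is nonincreasing in each $L_n$. We
write $\Gc_t$ for the $\sigma$-algebra generated by the order statistics of
$L_1,\dots,L_t$. Given $\Gc_t$, these increments are in uniformly random order.

\subsection{The reverse inequality}

\begin{proof}[Proof of Proposition~\ref{prp:reverse}]
Fix $x>0$. Extend $L_1,\dots,L_t$ periodically, with partial sums $\tilde S_n$. Call
$k\in\{0,\dots,t\}$ \emph{$x$-good} if $\tilde S_n-\tilde S_k\le x$ for
$k\le n\le k+t$. This event is decreasing and has probability $\bar G_t(x)$.

Suppose $S_t\le x<M_t$. For $z\in[M_t-x,M_t]$ let $k=k(z)\in\{1,\dots,t\}$ be the
first index with $S_k\ge z$. Then $k$ is $x$-good. Indeed, for $k\le n\le t$ we have
$S_n\le M_t\le S_k+x$, and for $t<n\le k+t$ we have
$\tilde S_n=S_t+S_{n-t}\le x+S_k$.

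Partition $\{1,\dots,t\}$ into blocks $J=(p,q]$. Put
$Z_J:=\max_{p\le n\le q}(S_n-S_p)$, and let $A_J$ be the event that $J$ contains an
$x$-good index. Every $z$ with $k(z)\in J$ lies in $(S_p,S_p+Z_J]$. Comparing
lengths,
\[
 x\,\one\{S_t\le x<M_t\}\ \le\ \sum_J\min\{Z_J,x\}\,\one_{A_J}.
\]
Since $Z_J$ is nondecreasing in the increments and $A_J$ is decreasing,
Theorem~\ref{thm:harris} gives
\begin{equation}\label{eq:blocks}
 x\big(G_t(x)-\bar G_t(x)\big)\ \le\ \sum_J\E\min\{Z_J,x\}\;\Prob(A_J).
\end{equation}
For blocks of length one, $Z_J$ has the law of $L^+$ and $\Prob(A_J)=\bar G_t(x)$.
Take $x=\ell$.
\end{proof}

\subsection{Numbers in random order}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
By scaling let $a=1$. With $U$ a standard Cauchy variable, put
\[
 f(y):=e^{-|y|}-e^{-2|y|}=\E\big[e^{iUy}-e^{2iUy}\big].
\]
Then $f\ge0$, $f(0)=0$, and $f(y)\ge\frac19$ for $1\le|y|\le2$. It suffices to show
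that $\sum_k\E f(s_k)/k\le12$.

\emph{Step 1: Bernoulli sampling.} Let $Y_\theta$ be the sum obtained by keeping each
$x_j$ independently with probability $\theta$. Given that $k$ numbers are kept, it
has the law of $s_k$. Since
$\int_0^1\binom tk\theta^{k-1}(1-\theta)^{t-k}d\theta=1/k$,
\[
 \sum_{k=1}^t\frac{\E f(s_k)}k=\int_0^1\E f(Y_\theta)\,\frac{d\theta}\theta .
\]

\emph{Step 2: Poisson sampling.} We pass to the accompanying compound Poisson law.
Let $Y'_\theta=\sum_jx_jN_j$ with independent Poisson$(\theta)$ variables $N_j$. For
$u\in\R$ put $z_j=1-e^{iux_j}$, $r_j=\operatorname{Re}z_j\in[0,2]$,
$\Psi(u)=\sum_jz_j$ and $r=\sum_jr_j$. Note that $|z_j|^2=2r_j$. The characteristic
functions of $Y_\theta$ and $Y'_\theta$ are $\prod_j(1-\theta z_j)$ and
$\prod_je^{-\theta z_j}$.

Let $\theta\le\frac12$. As $|1-\theta z_j|^2=1-2\theta(1-\theta)r_j$, the $j$-th
factor of either product has modulus at most $e^{-\theta r_j/2}$. The two $j$-th
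factors differ by at most $\theta^2|z_j|^2/2=\theta^2r_j$. By telescoping, the
products differ by at most
\[
 \sum_j\theta^2r_je^{-\theta(r-r_j)/2}\ \le\ e^{1/2}\theta^2re^{-\theta r/2}\ \le\ 4\theta .
\]
For $\theta>\frac12$ the bound $4\theta$ is trivial. Hence
$\E f(Y_\theta)\le\E f(Y'_\theta)+8\theta$.

\emph{Step 3: the Poisson integral.} Use $f\ge0$ and then Frullani's integral;
Fubini's theorem applies because $\Psi$ is bounded. This gives
\[
 \int_0^1\E f(Y'_\theta)\frac{d\theta}\theta
 \le e\int_0^\infty e^{-\theta}\,\E f(Y'_\theta)\frac{d\theta}\theta
 =e\,\E\log\frac{|1+\Psi(2U)|}{|1+\Psi(U)|}.
\]
Now $\Psi(2u)=2\Psi(u)-\sum_jz_j^2$ and $r\ge0$, so
\[
 |1+\Psi(2u)|\le|1+2\Psi(u)|+2r\le4|1+\Psi(u)|.
\]
The total is at most $8+e\log4<12$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $S'$ be an independent copy of $S$. Jensen's inequality and L\'evy's maximal
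inequality give
\[
 \E\max_{n\le m}|S_n-nc|\le\E\max_{n\le m}|S_n-S'_n|\le2\,\E|S_m-S'_m|\le\tfrac12mc .
\]
Therefore
\begin{equation}\label{eq:max}
 \E M_m\le\tfrac32mc,\qquad \Prob(M_m\le3mc)\ge\tfrac12 .
\end{equation}
Apply \eqref{eq:blocks} with $\lceil t/m\rceil$ blocks of length at most $m$. On
$A_J\cap\{Z_J\le3mc\}$, the left endpoint $p$ of $J$ is $(x+3mc)$-good. Both events
are decreasing, so Theorem~\ref{thm:harris} and \eqref{eq:max} give
$\Prob(A_J)\le2\bar G_t(x+3mc)$. Thus
\[
 G_t(x)\le\Big(1+\frac{3c(t+m)}x\Big)\bar G_t(x+3mc).
\]
For $x=\ell+17mc$ the bracket is at most
$\frac{20}{17}+\frac{60}{17}\frac{ct}{\ell+h}\le5/\pi_t$, and $G_t(\ell)\le G_t(x)$.
\end{proof}

\subsection{The upper bound}

Until the last step of this subsection we assume
\begin{equation}\label{eq:norm}
 \E L=1,\qquad \E|L-1|\le\tfrac18 .
\end{equation}
Put $T_t:=\frac1t\sum_{n\le t}L_n^+$. We use three consequences of \eqref{eq:norm}:
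\begin{gather}
 \Prob\big(\tfrac k2\le S_k\le\tfrac{3k}2\big)\ge\tfrac34,\label{eq:typical}\\
 \sum_{k\ge1}\tfrac1k\,\Prob\big(S_k\le\tfrac k2\big)\le\log\tfrac43,\label{eq:series}\\
 \E[T_t;S_t\le y]\le\tfrac98\,G_t(y).\label{eq:wins}
\end{gather}
The first is Markov's inequality, and the third is Theorem~\ref{thm:harris}. For the
second, Doob's inequality for the reverse martingale $S_k/k$ shows that $S_k>k/2$ for
all $k\ge1$ with probability at least $\frac34$. Then apply
Theorem~\ref{thm:fluct}(b) to $L-\frac12$.

\begin{lemma}[Splitting a failure]\label{lem:split}
Assume \eqref{eq:norm}. Let $x_1,x_2\ge0$, $y=x_1+x_2$, $H=y-S_t$ and
\[
 F_k:=\{S_k\le x_1,\ S_t-S_k\le x_2\}=\{x_1-H\le S_k\le x_1\}.
\]
Then, summing over integers $k\ge1$ with $2x_1\le k\le t/2$,
\[
 \sum_k\frac1k\,\Prob(F_k,\ H\ge8)\ \le\ C\,G_t(y).
\]
\end{lemma}

\begin{proof}
For $u\in\{8,16,32,\dots\}$ let $B_u:=\{u\le H<2u\}\in\Gc_t$. These events are
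disjoint, and $\sum_u\Prob(B_u)\le G_t(y)$. We divide
$\sum_{u,k}\Prob(F_k\cap B_u)/k$ into four parts.

\emph{Part 1: $|S_k|\ge u/32$.} On $F_k\cap B_u$ we have $x_1/2\le S_k\le x_1$ if
$x_1\ge4u$, and $|S_k|\le4u$ otherwise. In either case $|S_k|$ lies in one of at most
seven dyadic ranges that do not depend on $k$. Lemma~\ref{lem:order}, applied given
$\Gc_t$, bounds the sum over $k$ by $C\Prob(B_u)$.

\emph{Part 2: $|S_k|<u/32$ and $k\le u/4$.} Here $x_1\le k/2\le u/8$, so
\[
 x_2-(S_t-S_k)=H-x_1+S_k\ge u/2\ge2k .
\]
For fixed $k$, these disjoint events therefore have total probability at most
$\Prob(S_k\le k/2)\,G_{t-k}(x_2-2k)$. By \eqref{eq:typical},
$G_{t-k}(x_2-2k)\le\frac43G_t(y)$. Now sum over $k$ using \eqref{eq:series}.

\emph{Part 3: $|S_k|<u/32$ and $u/4<k<u$.} The weights $1/k$ sum to at most $\log4$,
so the contribution of $u$ is at most $\Prob(B_u)\log4$.

\emph{Part 4: $|S_k|<u/32$ and $u\le k\le t/2$.} Put $n=u/8$, $Y=S_{k+n}-S_k$,
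$R=1+2T_t$, and
\[
 A:=B_u\cap\big\{|S_k|<\tfrac u{32}\big\},\qquad
 A^*:=\big\{\tfrac u2\le H\le2u,\ \tfrac u{32}\le|S_{k+n}|\le2uR\big\}.
\]
We claim that $\Prob(A)\le4\Prob(A^*)$.

On $B_u$ we have $S_t>-2u\ge-t$, so $\sum_{i\le t}|L_i|=2tT_t-S_t\le tR$. Condition on
$\Gc_t$ and $L_1,\dots,L_k$, which determine $A$ and $R$. The remaining increments are
exchangeable. So on $A$ the conditional mean of $|Y|$ is at most $ntR/(t-k)\le uR/4$,
and Markov's inequality gives
\[
 \tfrac34\Prob(A)\le\Prob\big(A,\ \tfrac u{16}\le|Y|\le uR\big)
 +\Prob\big(A,\ |Y|<\tfrac u{16}\big).
\]
The first event on the right is contained in $A^*$. The second is contained in
\[
 A':=\big\{|S_k|<\tfrac u{32},\ \tfrac{15}{16}u\le H+Y\le\tfrac{33}{16}u\big\}.
\]
The event $A'$ does not involve $L_{k+1},\dots,L_{k+n}$, so it is independent of $Y$.
Moreover $A'\cap\{\frac u{16}\le Y\le\frac{3u}{16}\}\subseteq A^*$. By
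\eqref{eq:typical}, $\Prob(A')\le\frac43\Prob(A^*)$, and the claim follows.

Both $H$ and $R$ are $\Gc_t$-measurable. The interval $[u/32,2uR]$ is covered by at
most $7+\log_2R\le8R$ dyadic ranges, and $1/k\le2/(k+n)$. So Lemma~\ref{lem:order},
applied given $\Gc_t$, bounds the sum over $k$ by $C\,\E[R;u/2\le H\le2u]$. Each value
of $H$ is counted for at most three values of $u$. By \eqref{eq:wins} the total is at
most $C\,\E[R;H\ge0]\le CG_t(y)$.
\end{proof}

For $y\ge16$ define sequences by $\beta_0=1$, $\rho_0=0$ and, for $t,k\ge1$,
\[
 \beta_t:=\min\Big\{1,\frac yt\Big\}G_t(y),\qquad
 \rho_k:=\frac1k\,\E\,w(S_k^-),\qquad\text{where } w(v):=\min\{1,\sqrt v\}.
\]
We write $*$ for convolution of sequences.

\begin{lemma}[The convolution inequality]\label{lem:conv}
There is an absolute constant $C_1\ge1$ such that, under \eqref{eq:norm},
$\rho*\beta\le C_1\beta$ for every $y\ge16$.
\end{lemma}

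\begin{proof}
Fix $t\ge1$ and consider $\sum_{k=1}^t\rho_k\beta_{t-k}$.

\emph{Terms with $k\le t/2$.} Use the notation of Lemma~\ref{lem:split} with
$(x_1,x_2)=(0,y)$. By independence these terms sum to at most
\[
 2\min\Big\{1,\frac yt\Big\}\sum_{1\le k\le t/2}\frac1k\,\E[w(S_k^-);F_k].
\]
The part of the last sum with $H\ge8$ is at most $CG_t(y)$ by Lemma~\ref{lem:split}.
On $F_k\cap\{H<8\}$ we have $H\ge0$ and $|S_k|<8$. Apply Lemma~\ref{lem:order}, given
$\Gc_t$, to each range $2^{-j-1}\le|S_k|\le2^{-j}$ with $j\ge-3$. This part is then at
most $108\sum_{j\ge-3}2^{-j/2}\,G_t(y)$.

\emph{Terms with $k>t/2$.} Now take $(x_1,x_2)=(y,0)$ and $j=t-k$. Since
$\rho_k\le\frac2tG_k(0)$, these terms sum to at most
\[
 \frac2t\sum_{0\le j<t/2}\min\Big\{1,\frac yj\Big\}\Prob(F_j),
\]
where the minimum is $1$ at $j=0$. There are at most $\min\{t,3y\}$ indices $j<2y$,
and $\Prob(F_j)\le G_t(y)$, so they contribute at most $6\beta_t$.

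Indices $j\ge2y$ occur only if $t>y$. For them it suffices to show
$\sum_j\Prob(F_j)/j\le CG_t(y)$. On $\{H\ge8\}$ this is Lemma~\ref{lem:split}. On
$F_j\cap\{H<8\}$ we have $H\ge0$ and $y/2\le S_j\le y$, so Lemma~\ref{lem:order}
applies given $\Gc_t$.
\end{proof}

Let $D_t:=M_t-S_t$ be the drawdown of the log-wealth.

\begin{lemma}[Small drawdown]\label{lem:small}
Assume \eqref{eq:norm}, and let $x\ge0$ and $y=x+16$. Then
$\Prob(D_t\le\frac14,\ M_t\le x)\le22\beta_t$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Call the probability $p$. Since $p\le G_t(y)$, it suffices to prove
$p\le22\frac ytG_t(y)$ for $t\ge1$. Put $n=t+1$. If the event occurs and
$\frac12\le L_n\le\frac32$, then $M_n-M_t\ge\frac14$ and $S_n\le x+2$.
Theorem~\ref{thm:fluct}(a) gives $\E[M_n-M_t\mid\Gc_n]=S_n^+/n$. With
\eqref{eq:typical} we obtain
\begin{equation}\label{eq:record}
 \tfrac3{16}\,p\ \le\ \E[M_n-M_t;\ S_n\le x+2]\ \le\ \frac{x+2}n\,G_n(x+2).
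\end{equation}

It remains to remove the extra step. Let $z=x+2$, and on $\{S_n\le z\}$ put
$H=z-S_n\ge0$. There $S_t>z+5$ means $L_n^->5+H$, while
$\sum_{i\le n}L_i^-=nT_n-S_n\le nT_n+H$. By Markov's inequality,
\[
 \Prob(S_t>z+5\mid\Gc_n)\le\frac{T_n+H/n}{5+H}\le\frac{T_n}5+\frac12
 \qquad\text{on }\{S_n\le z\}.
\]
By \eqref{eq:wins}, $\Prob(S_t>z+5,\ S_n\le z)\le\frac34G_n(z)$. Hence
$G_n(z)\le4G_t(z+5)\le4G_t(y)$. Insert this in \eqref{eq:record}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Step 1: discounting the drawdown.} Assume \eqref{eq:norm}, fix $x\ge0$ and let
$y=x+16$. For $\lambda\ge0$ put $a^\lambda_t:=\E[e^{-\lambda D_t};M_t\le x]$, so that
$a^0_t=\bar G_t(x)$. Split the path at the first time it attains $M_t$.
Theorem~\ref{thm:fluct}(c) then gives, for $|z|<1$,
\begin{equation}\label{eq:wh}
 \sum_{t\ge0}z^ta^\lambda_t
 =V(z)\exp\Big(\sum_{k\ge1}\frac{z^k}k\,\E[e^{\lambda S_k};S_k\le0]\Big).
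\end{equation}
Here $V(z)=\sum_{k\ge0}z^k\,\Prob(S_k\le x,\ S_j<S_k\text{ for }0\le j<k)$ does not
depend on $\lambda$.

Take $\lambda=(8C_1)^2$. Define $\nu_0=\nu'_0=0$ and
\[
 \nu_k:=\tfrac1k\,\E\big[1-e^{-\lambda S_k^-}\big],\qquad
 \nu'_k:=\tfrac1k\,\E\big[S_k^-e^{-\lambda S_k^-}\big].
\]
Since $ve^{-v}\le1-e^{-v}\le w(v)$ and $w(\lambda v)\le\sqrt\lambda\,w(v)$, we have
$\nu\le\sqrt\lambda\,\rho$ and $\nu'\le\rho/\sqrt\lambda$. Differentiating
\eqref{eq:wh} in $\lambda$, and comparing \eqref{eq:wh} at $\lambda$ and at $0$,
gives respectively
\[
 \E[D_te^{-\lambda D_t};M_t\le x]=(\nu'*a^\lambda)_t,
 \qquad
 a^0=\sum_{j\ge0}\frac{\nu^{*j}*a^\lambda}{j!}.
\]

\emph{Step 2: induction on the horizon.} We have
$e^{-\lambda D_t}\le\one\{D_t\le\frac14\}+4D_te^{-\lambda D_t}$. So by
Lemma~\ref{lem:small},
\[
 a^\lambda_t\le22\beta_t+\frac1{2C_1}(\rho*a^\lambda)_t .
\]
As $\rho_0=0$, the last term involves only $a^\lambda_0,\dots,a^\lambda_{t-1}$.
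Induction and Lemma~\ref{lem:conv} give $a^\lambda\le44\beta$. The same lemma gives
$\nu^{*j}*\beta\le(8C_1^2)^j\beta$. Therefore
\begin{equation}\label{eq:normalised}
 \bar G_t(x)\le44e^{8C_1^2}\min\Big\{1,\frac{x+16}t\Big\}G_t(x+16).
\end{equation}

\emph{Step 3: removing the normalisation.} If $t<m$, then $\pi_t=1$ and the claim
follows from $\bar G_t\le G_t$. Otherwise let $n=\lfloor t/m\rfloor$, so that
$nm\ge t/2$. The increments $(S_{im}-S_{(i-1)m})/(mc)$ are i.i.d.\ and satisfy
\eqref{eq:norm}. Applying \eqref{eq:normalised} to them at horizon $n$ gives
\[
 \bar G_t(\ell)\le C\pi_t\,G_{nm}(\ell+16mc).
\]
By \eqref{eq:max}, the remaining $t-nm$ increments sum to at most $3mc$ with
probability at least $\frac12$. Hence $G_{nm}(\ell+16mc)\le2G_t(\ell+h)$.
\end{proof}

\subsection{The same level, and the ladder}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Choose $\epsilon>0$ with $p:=\Prob(L\le-2\epsilon)>0$, and $b>0$ with
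$\E(L+\epsilon-b)^+\le\epsilon/2$. Let $B=\{S_t\le x+\epsilon\}$ and
$B'=B\cap\{S_t>x\}$. By exchangeability, $\E[L_1;B']=\E[S_t;B']/t\ge0$. Using this and
then Theorem~\ref{thm:harris},
\[
 \epsilon\,\Prob(B')\le\E[(L_1+\epsilon)^+;B]
 \le b\,\Prob(L_1>-\epsilon,\ B)+\tfrac\epsilon2\Prob(B).
\]
Also $\Prob(L_1>-\epsilon,B)\le G_{t-1}(x+2\epsilon)\le G_t(x)/p$. Rearranging gives
$G_t(x+\epsilon)\le2(1+\frac b{p\epsilon})G_t(x)$. Iterate $\lceil a/\epsilon\rceil$
times.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:same}]
The upper bound follows from Theorem~\ref{thm:main}(b) and Lemma~\ref{lem:shift}. For
the lower bound,
\[
 \frac{\E\min\{L^+,\ell\}}\ell\le\min\Big\{1,\frac{\E L^+}\ell\Big\}\le\frac{1+\E L^+}{1+\ell},
\]
so Proposition~\ref{prp:reverse} gives
\begin{equation}\label{eq:simple}
 G_t(\ell)\le\Big(1+\frac{t(1+\E L^+)}{1+\ell}\Big)\bar G_t(\ell).
\end{equation}
The bracket is at most $(2+\E L^+)\max\{1,t/(1+\ell)\}$.
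\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ladder}]
Markov's inequality gives $G_t(\ell+h)\le e^{s^*(\ell+h)-t\psi^\star(c)}$. Insert this
in Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{Mixtures}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
On $[0,t]$ the boundary lies above its chord, which has slope
$d=(g(t)-g(0))/t\ge0$. Apply \eqref{eq:simple}, which used only integrability, to
$L=X-d$ and $\ell=g(0)$. Here $G_t(\ell)=\gamma_t$, $\bar G_t(\ell)\le\bar\gamma_t$ and
$\E L^+\le\E X^+$. Since $1+g(0)\le(1+\mu)t$, the lower bound follows.

The boundary lies below its tangent at $t$, which has slope $d=g'(t)\in[0,\mu/2]$ and
intercept $b=g(t)-td>0$. Choose $m$ with $\E|\Sigma_m-m\mu|\le m\mu/16$. For every such
$d$ it is a burn-in for $L=X-d$, whose mean lies in $[\mu/2,\mu]$.
Theorem~\ref{thm:main}(b) gives
\[
 \bar\gamma_t\le C\,\frac{b+20m\mu}{\mu t}\,\Prob\big(\Sigma_t\le g(t)+20m\mu\big).
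\]
Finally apply Lemma~\ref{lem:shift} to the increments $X_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:ends}]
Theorem~\ref{thm:concave} supplies the upper bound in (a) and the lower bound in (b).

(a) Let $t$ be large. By Lemma~\ref{lem:shift},
$\Prob(\Sigma_t\le g(t)-1)\ge\gamma_t/K$. Embed $\Sigma$ in a Brownian motion with
drift. For $0\le u<t$ write
\[
 \Sigma_u=\tfrac ut\Sigma_t+\big(1-\tfrac ut\big)Z(v),\qquad v=\frac{ut}{t-u},
\]
where $Z$ is a standard Brownian motion independent of $\Sigma_t$. On
$\{\Sigma_t\le g(t)-1\}$ there is no rejection by time $t$ provided that, for all
$u<t$,
\[
 Z(v)\le\phi(u)+\frac vt,\qquad \phi(u):=\frac{tg(u)-ug(t)}{t-u}.
\]
By concavity $\phi$ is nondecreasing. For $0<u\le t/2$ we have
$g(u)/u\ge2g(t/2)/t\ge\frac43g(t)/t$, because $2g(t/2)/g(t)\to\sqrt2$. For
$u\le t/2$ we also have $v\le2u$, and so $\phi(u)\ge g(u)/4\ge g(v)/8$. Hence
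$\phi(u)\ge g(\min\{v,t\})/8$ for all $u<t$.

The probability $p_0:=\Prob(Z(v)\le g(v)/16\text{ for all }v\ge0)$ is positive.
Indeed, by the law of the iterated logarithm, $Z-g/16$ stays below some constant $N$
with positive probability. With positive probability $Z$ also stays below $g(0)/16$ on
$[0,1]$ and has $Z(1)\le-N$. Concatenate the two events and use that $g$ is
nondecreasing.

Given that $Z\le g/16$ on $[0,t]$, the bound $Z(v)\le g(t)/8+v/t$ holds for all
$v\ge t$ with probability at least $1-e^{-g(t)/(8t)}$, by the line-crossing formula.
Therefore
\[
 \bar\gamma_t\ge p_0\big(1-e^{-g(t)/(8t)}\big)\gamma_t/K,
\]
which is of the claimed order.

(b) Here $\mu=\frac12$. Choose $b>0$ with $g(n)\le b+n/4$ for all $n$. Apply
Corollary~\ref{cor:same} to $L=X-\frac14$, and then Theorem~\ref{thm:nagaev}:
\[
 \bar\gamma_t=O(t^{-1})\,\Prob(\Sigma_t\le b+t/4)=O(t^{-3}).
\]
Theorem~\ref{thm:nagaev} also gives $\gamma_t\ge\Prob(\Sigma_t\le0)\asymp t^{-2}$.
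\end{proof}

\subsection{The two examples}

\begin{proof}[Proof of Proposition~\ref{prp:nolimit}]
Let $a_1=4$, $a_{j+1}=2^{a_j}$ and $p_j=a_j^{-j-1}$. Put $L=1-\Xi$, where $\Xi=a_j$
with probability $p_j$ and $\Xi=0$ otherwise. All moments are finite, and
$c=1-\sum_ja_j^{-j}\in(\frac12,1)$.

Let $j\to\infty$, and write $a=a_j$, $p=p_j$, $t_1=\lceil\frac{5a}{4c}\rceil$ and
$t_2=\lfloor\frac{7a}{4c}\rfloor\le4a$. Let $N_k$ count the $n\le k$ with $\Xi_n=a$.
Let $B$ be the event that $\Xi_n\le a$ for all $n\le t_2$ and
$|S_k+aN_k-ck|\le a/8$ for all $k\le t_2$. The variables $1-\Xi_n\one\{\Xi_n<a\}$ have
range $\log_2a$ and mean $c+o(1)$. Hoeffding's inequality and a union bound give, for
some $\delta>0$ and all large $j$,
\[
 \Prob(B^c)\le4a\sum_{i>j}p_i+8a\,e^{-\delta a/\log^2a}=o(p^2).
\]
The last step uses $\log(1/p)=O(\log^2a)$.

On $B$, for $t_1\le k\le t_2$, we have $S_k\ge a/8$ if $N_k\le1$ and $S_k\le-a/8$ if
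$N_k\ge2$. Hence
\[
 \gamma_k=\Prob(N_k\ge2)+o(p^2)\sim k^2p^2/2\qquad(k=t_1,t_2).
\]
Rejection at time $k$ forces $S_k\in(\ell,\ell+1]$, which for large $j$ is impossible
on $B$ when $t_1\le k\le t_2$. So $\bar\gamma_{t_1}-\bar\gamma_{t_2}=o(p^2)$.
Proposition~\ref{prp:reverse} gives $\bar\gamma_{t_2}\ge\gamma_{t_2}/(t_2+1)\ge p^2$
for large $j$, so $\bar\gamma_{t_1}\sim\bar\gamma_{t_2}$.

The quotient of the values of $t\bar\gamma_t/\gamma_t$ at $t_1$ and at $t_2$ therefore
tends to $\frac75$. By Corollary~\ref{cor:same}, $t\bar\gamma_t/\gamma_t$ is bounded
away from $0$ and $\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:nomean}]
Start from $b_0=1$, $p_1=\frac18$ and $t_0=0$. Given $b_{j-1}$ and $p_j$, put
$q_j=2^{-j}p_j$ and $a_j=b_{j-1}/q_j$. Consider the walk whose step is $-a_j$ with
probability $q_j$ and $b_{j-1}$ otherwise. Its mean is $-q_jb_{j-1}<0$, so it stays
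nonpositive forever with some probability $\eta_j>0$. Choose $t_j>t_{j-1}$ with
$\omega_{t_j}\ge2/\eta_j$, and put
\[
 b_j=t_ja_j+\ell+1,\qquad p_{j+1}=\min\Big\{\frac{p_j}2,\frac{2^{-t_j}}{4t_j}\Big\}.
\]
Let $L$ equal $b_j$ with probability $p_j$ and $-a_j$ with probability $q_j$, for
$j\ge1$. Put the remaining mass, which exceeds $\frac12$, at $b_0$.

Then $\E L^+\ge\E L^-=\sum_jb_{j-1}=\infty$. Since $\E\min\{L^+,a_j\}\ge p_ja_j$, the
integral in Theorem~\ref{thm:erickson} is at most $\sum_jq_j/p_j=1$. So
$S_t\to\infty$ almost surely.

Let $A$ be the event that the first $t_j$ increments all lie in
$\{b_0,\dots,b_{j-1},-a_1,\dots,-a_j\}$. Then $\Prob(A)\ge2^{-t_j}$. An atom of index
greater than $j$ appears among these increments with probability at most $2^{-t_j}$.
If none does, a single occurrence of $b_j$ makes $S_{t_j}>\ell$. Thus
$\gamma_{t_j}\le2\Prob(A)$.

Given $A$, the increments are i.i.d.\ and stochastically smaller than the two-point
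steps that define $\eta_j$. Hence
$\bar\gamma_{t_j}\ge\eta_j\Prob(A)\ge\gamma_{t_j}/\omega_{t_j}$.
\end{proof}

\section{Results quoted from the literature}\label{app:quoted}

The textbook inequalities of Doob, L\'evy and Hoeffding, and standard facts on
Brownian motion, are not restated.

\begin{theorem}[Harris's inequality; \cite{Har60}]\label{thm:harris}
Let $L_1,\dots,L_t$ be independent real random variables. If $Y\ge0$ is a
coordinatewise nondecreasing function of them and $B$ is a decreasing event, then
$\E[Y;B]\le\E[Y]\Prob(B)$. In particular, two decreasing events satisfy
$\Prob(A\cap B)\ge\Prob(A)\Prob(B)$.
\end{theorem}

This controls the winning side of the increments on the event of failure, in
\eqref{eq:blocks}, \eqref{eq:wins} and Lemma~\ref{lem:shift}.

\begin{theorem}[Fluctuation identities; \cite{Spi56}, {\cite[XII.7, XVIII.3]{Fel71}}]
\label{thm:fluct}\leavevmode
\begin{enumerate}[label=(\alph*)]
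\item \emph{(Kac.)} If the increments are $t$ fixed numbers in uniformly random order,
then $\E M_n=\sum_{k=1}^n\E[S_k^+]/k$ for every $n\le t$.
\item \emph{(Sparre Andersen.)} For i.i.d.\ increments,
\[
 \Prob(S_k>0\text{ for all }k\ge1)=\exp\Big(-\sum_{k\ge1}\frac1k\Prob(S_k\le0)\Big).
\]
\item \emph{(Spitzer--Baxter.)} For i.i.d.\ increments, $\lambda\ge0$ and $|z|<1$,
\[
 \sum_{n\ge0}z^n\,\E[e^{\lambda S_n};M_n=0]
 =\exp\Big(\sum_{k\ge1}\frac{z^k}k\,\E[e^{\lambda S_k};S_k\le0]\Big).
\]
\end{enumerate}
\end{theorem}

These enter at \eqref{eq:record}, \eqref{eq:series} and \eqref{eq:wh} respectively.

\begin{theorem}[One large jump; see \cite{Nag79}]\label{thm:nagaev}
Let $\xi_n\ge0$ be i.i.d.\ with a regularly varying tail of index less than $-2$. For
every $a>0$, as $t\to\infty$,
\[
 \Prob\Big(\sum_{n\le t}(\xi_n-\E\xi_n)\ge at\Big)\sim t\,\Prob(\xi_1>at).
\]
\end{theorem}

This is needed only for Proposition~\ref{prp:ends}(b).

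\begin{theorem}[Erickson's criterion; \cite{Eri73}]\label{thm:erickson}
Let the increments be i.i.d.\ with $\E|L|=\infty$ and $\Prob(L>0)>0$. If
\[
 \int_{(0,\infty)}\frac{z}{\E\min\{L^+,z\}}\,\Prob(-L\in dz)<\infty,
\]
then $S_t\to+\infty$ almost surely.
\end{theorem}

This is needed only for Proposition~\ref{prp:nomean}.

\end{document}
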